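# Cardinality-Constrained Least Squares Is NP-Hard on Every Well-Conditioned Overcomplete Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Fujimaki and Ye (2014) analyzed forward-backward greedy algorithms (FoBa) under restricted strong convexity. Their error bounds are proportional to the number $\Delta$ of weak coefficients in the optimal sparse solution, so FoBa is exact when $\Delta=0$. We ask whether some favorable design matrix allows more. Take *any* $n\times d$ matrix with unit columns and bounded restricted condition number at an order $s\ge n^{1/2+\varepsilon}$, such that $d/n$ exceeds the upper restricted eigenvalue by a factor $1+\varepsilon$. We prove the following for that fixed matrix: 1) cardinality-constrained least squares is NP-hard under randomized reductions, even with unlimited preprocessing of the matrix; 2) FoBa's estimation and feature selection errors are optimal up to constants among efficient algorithms; 3) for efficiently generated designs with $s\ge n^{2/3+\varepsilon}$, exact solution takes time $d^{\Theta(\Delta)}$ under the randomized exponential time hypothesis. The proof shows that restricted strong convexity itself forces every small subdivided graph to appear among the partial correlations of the features. The exponent $1/2$ is sharp for this structural statement.

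## 1. Introduction

Feature selection under a cardinality constraint is the problem

$$\bar\beta\in\arg\min_\beta\ Q(\beta)\qquad\text{s.t.}\quad\|\beta\|_0\le\bar k. \tag{1}$$

We take $Q(\beta)=\frac12\|X\beta-y\|^2$ with $X\in\mathbb R^{n\times d}$. Lower bounds for this loss also limit algorithms for general convex smooth functions. An output $\beta$ with support $F$ is judged by its objective error, its estimation error $\|\beta-\bar\beta\|^2$, and its feature selection errors $|F-\bar F|$ and $|\bar F-F|$, where $\bar F=\mathrm{supp}(\bar\beta)$.

Liu et al. (2014) bound these errors for FoBa by the number of *weak channels*, the coefficients of $\bar\beta$ that are at most a constant times $\|\nabla Q(\bar\beta)\|_\infty$. Their bounds hold for every response $y$, and their target is the exact solution of (1). Hence a well-conditioned design together with the absence of weak channels makes an NP-hard problem solvable.

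One may hope to drop the second assumption by choosing the design well. The usual NP-hardness proofs do not exclude this, because they encode the hard instance in $X$. We show that no such choice exists once the order of restricted strong convexity is polynomially larger than $\sqrt n$. Our contributions are as follows.

**Structure of Well-Conditioned Designs.** Every such overcomplete design contains $n^{\Omega(1)}$ features whose partial correlations can be switched on and off, edge by edge, by conditioning on other features. We assume no randomness, independence or algebraic structure in $X$.

**Lower Bounds for Every Design.** The response alone can therefore encode the clique problem. This gives lower bounds that match the estimation and feature selection bounds of FoBa on each individual design.

### 1.1. Notation

The columns $x_1,\dots,x_d$ of $X$ have unit norm, and $G=X^TX$. The numbers $\mu=\rho_-(s)$ and $L=\rho_+(s)$ are the best constants with

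$$\mu\|\alpha\|^2\le\|X\alpha\|^2\le L\|\alpha\|^2\qquad\text{whenever }\|\alpha\|_0\le s,$$

and $\kappa(s)=L/\mu$. Fix a rational $\varepsilon\in(0,1/2)$ and put $m=\lfloor n^{\varepsilon/100}\rfloor$. We call $(X,s)$ **admissible** if

$$s\ge n^{1/2+\varepsilon},\qquad d\ge(1+\varepsilon)Ln,\qquad\kappa(s)\le m.$$

Then $1/m\le\mu\le1\le L\le m$, $s\le n$ and $s^2/n\ge m^{200}$. Throughout, $n$ is sufficiently large in terms of the fixed parameters, and $O(\cdot)$ may depend on them.

For an optimal solution $\bar\beta$, define

$$\lambda=\|\nabla Q(\bar\beta)\|_\infty,\qquad\Delta=|\{j\in\bar F:|\bar\beta_j|<10\lambda/\mu^2\}|.$$

For unit columns, the hypothesis of Liu et al. reads

$$s-\bar k>(\bar k+1)\left[2\left(\sqrt{\kappa(s)}+1\right)/\mu\right]^2. \tag{2}$$

An instance $(y,\bar k)$ is **regular** if (2) holds, $\|y\|\le n$, and every optimal solution has $|\lambda-1|\le1/m$ and $\min_{j\in\bar F}|\bar\beta_j|\ge1-1/m$.

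The *subdivision* of a graph replaces each edge by a path of length two through a new *midpoint*. We write $H_{ab}\in\{0,1\}$ for adjacency in a graph $H$. In computational statements $X$ is rational.

## 2. Related Work

Natarajan (1995) proved that sparse approximation is NP-hard, and Foster et al. (2015) proved bicriteria inapproximability. Lin et al. (2026) showed, under a small-set expansion hypothesis, that efficient algorithms need a sparsity overhead nearly linear in the condition number. These proofs build the design from the hard instance.

The closest published result we know is by Zhang et al. (2014), who fix a design in advance and let only the response vary. Similar hardness with preprocessing is known for specially built codes (Bruck and Naor, 1990). Gupte et al. (2024) use lattice assumptions for Gaussian designs that are ill-conditioned or do not identify the signal. All of these results exhibit particular hard designs or distributions. Ours rules out any easy design in the admissible range. It is a computational counterpart of statistical lower bounds valid for every matrix (Candès and Davenport, 2013).

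We borrow several tools. These are the Welch (1974) bound, dependent random choice (Alon et al., 2003), and the good conditioning of random subdictionaries (Tropp, 2008). Creating an interaction by eliminating auxiliary variables resembles the mediator gadgets of Oliveira and Terhal (2008). Hardness of approximating a witness in Hamming distance was studied by Kumar and Sivakumar (1999).

## 3. The Embedding Algorithm

A large enough component of $y$ along a set $S$ of features forces $S$ into the solution. The remaining selection problem then involves the vectors $\tilde x_j=(I-P)x_j$, where $P$ projects onto the span of the columns in $S$. We choose $S$ so that some of these vectors encode a given graph.

A graph $H$ on a vertex set $A\subseteq[d]$, with $|A|\le m$, is **realized** by $(S,\tau)$ if:

- **(R1)** $|S|\le s/(2m^4)$ and $m^{-40}s/n\le\tau\le m^{-32}$;
- **(R2)** $\|Px_a\|\le m^{-12}$ for all $a\in A$;
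- **(R3)** each $j\in[d]$ has $|G_{ja}|>m^{-4}$ for at most one $a\in A$;
- **(R4)** $|\langle\tilde x_a,\tilde x_b\rangle+\tau H_{ab}|\le3\tau m^{-5}$ for distinct $a,b\in A$.

Conditioning on one feature $l$ lowers $\langle x_a,x_b\rangle$ by $G_{al}G_{bl}$. Overcompleteness supplies many $l$ for which this product is positive. The upper restricted eigenvalue forces their effects on the other pairs to nearly cancel.

**Algorithm 1.**

1. By Lemma 1, compute a scale $\theta$, a set $V$, and sets $N(l)$ for $l\in V$. The correlations of $l$ with $N(l)$ have one sign and magnitudes in $[\theta,2\theta]$.
2. Draw $z$ uniformly from $V$. Draw $a_1,\dots,a_m$ independently and uniformly from $N(z)$.
3. For each pair $e=\{i,j\}\subseteq[m]$, put
$$C_e=\{l\in V:a_i,a_j\in N(l)\},\qquad w_e=\theta^2\min\{|C_e|,\lfloor s/m^6\rfloor\}.$$
For $r\ge0$, let $\Gamma_r$ be the graph of pairs with $w_e\ge\omega_r:=m^{100r-8}s/n$.
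4. By Lemma 4, find $r$ and a subdivided clique in $\Gamma_r$ whose vertex set is independent in $\Gamma_{r+1}$.
5. For $e=\{i,j\}\in\Gamma_r$, let $V_e$ be the shortest initial segment of $C_e$ with $\sum_{l\in V_e}G_{a_il}G_{a_jl}\ge\omega_r$. For other pairs let $V_e=\emptyset$.
6. Let $p=m^{-32}$. Independently give each feature at most one label, each pair $e$ having probability $p$. Let $S_e$ consist of the elements of $V_e$ labelled $e$.
7. For a subgraph $H$ of the subdivided clique, return $S=\bigcup_{e\in H}S_e$ and $\tau=p\omega_r$, identifying vertex $i$ with feature $a_i$.

Only Step 7 depends on $H$.

## 4. Theoretical Analysis

We first state the structural result and its consequence for problem (1), and then the lower bounds. Afterwards we compare with FoBa and examine the assumptions. All proofs of the numbered results are in the Appendix.

### 4.1. Lower Bounds on Objective, Estimation, and Feature Selection Errors

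**Theorem 1.** *There is $c=c(\varepsilon)>0$ with the following property. For every admissible $(X,s)$, Algorithm 1 runs in polynomial time and, with probability $1-O(1/m)$, realizes the subdivision of every graph on at most $n^c$ vertices. If $s\ge n^{2/3+\varepsilon}$, then taking $r=0$ in place of Step 4 realizes every graph on at most $m$ vertices.*

**Theorem 2.** *Let $H$ be realized on $A$ by $(S,\tau)$ in an admissible design. Let $1\le t<|A|$ and $\bar k=|S|+t$. In polynomial time one can compute $y$ such that:*

*(a) every feasible $\beta$ with $Q(\beta)\le Q(\bar\beta)+\tau/2$ has support $S\cup T$, where $T$ spans the most edges of $H$ among the $t$-subsets of $A$;*

*(b) the instance is regular, $Q(\bar\beta)\le m$, and the weak channels of each optimal solution are exactly its set $T$, so $\Delta=t$.*

We call a task **NP-hard on every admissible design** if there are $c'>0$ and one randomized polynomial-time algorithm with the following property. Given any admissible $(X,s)$ and a 3-CNF formula of size at most $n^{c'}$, it decides satisfiability with probability at least $2/3$, using an oracle for the task on that same $X$.

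**Theorem 3.** *Fix $\eta\in(0,1)$. Each task below is NP-hard on every admissible design. This holds even for regular instances, and even if the guarantee is required for only one optimal solution.*

*(i) Find a feasible $\beta$ with $Q(\beta)\le(1+sn^{-1-\varepsilon})\,Q(\bar\beta)$.*

*(ii) Find any $\beta$ with $\|\beta-\bar\beta\|^2\le(1-\eta)\Delta\lambda^2$.*

*(iii) Find any set $F$ with $|\bar F-F|\le(1-\eta)\Delta$ and $|F-\bar F|\le\Delta/\eta$.*

A *family* is a sequence of admissible designs of bit size $n^{O(1)}$ that has a member with $\nu\le n\le\nu^2$ for every large $\nu$. If even one family admits polynomial-size circuits for one of these tasks, then $\mathrm{NP}\subseteq\mathrm{P/poly}$, because the design can be supplied as advice. Thus unlimited preprocessing with polynomial-size output does not help.

**Corollary 1.** *Consider a family that can be generated in randomized polynomial time, and assume the randomized exponential time hypothesis. For no computable $f$ can its regular instances be solved exactly in time $f(\Delta)d^{o(\sqrt\Delta)}$. If $s\ge n^{2/3+\varepsilon}$, they cannot be solved in time $f(\Delta)d^{o(\Delta)}$.*

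### 4.2. Comparison with the Upper Bounds for FoBa

Suppose that $\kappa(s)$ is bounded and $\mu$ is known. Theorem 4 of Liu et al. (2014) states that, under (2), FoBa-obj with threshold $\delta>4\lambda^2/\mu^2$ returns $\beta$ and $F$ with

$$\|\beta-\bar\beta\|^2\le\frac{16\delta}{\mu^2}\bar\Delta,\qquad\frac{\mu^2}{8}|F-\bar F|\le|\bar F-F|\le2\bar\Delta.$$

Here $\bar\Delta$ counts the $j\in\bar F-F$ with $|\bar\beta_j|<4\sqrt\delta/\mu$. On regular instances we may take $\delta=5/\mu^2$, which gives $\bar\Delta\le\Delta$. FoBa then makes $O(1+Q(0)/\delta)=O(n^2)$ steps (Zhang, 2011).

So FoBa efficiently achieves errors $O(\Delta\lambda^2)$ and $O(\Delta)$ on the instances covered by Theorem 3. Both orders are optimal on every admissible design. The bound $2\Delta$ on missed features can be improved by at most a factor of two, even if any constant multiple of $\Delta$ false features is allowed.

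Searching all supports within distance $O(\Delta)$ of $F$ solves (1) in time $d^{O(\Delta)}$, given $\Delta\ge1$. The exact solvability result of Liu et al. therefore extends from $\Delta=0$ to bounded $\Delta$. Corollary 1 shows that the exponent must grow with $\Delta$, and linearly when $s\ge n^{2/3+\varepsilon}$.

### 4.3. A Special Case: Equiangular Designs

Some overcompleteness is necessary, since $X=I$ has $d=Ln$ and is easy.

The exponent $1/2$ in Theorem 1 is also sharp. For infinitely many $n$, Paley's conference matrices give $d=2n$ unit vectors with $|G_{ab}|=\alpha:=(2n-1)^{-1/2}$ for all $a\ne b$. Take $s=\lfloor\sqrt n/10\rfloor$. Gershgorin's theorem gives $0.9\le\mu\le L\le1.1$, so the other two admissibility conditions hold. But for $|S|\le s$ and distinct $a,b\notin S$,

$$|\langle Px_a,Px_b\rangle|\le s\alpha^2/0.9\le\alpha/9.$$

Every $|\langle\tilde x_a,\tilde x_b\rangle|$ thus lies in $[8\alpha/9,10\alpha/9]$. No graph with both an edge and a non-edge satisfies (R4). This example limits the structural theorem; it does not show that (1) is easy on these designs.

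## 5. Application: Sensing Matrices

Admissibility depends only on restricted eigenvalues, so existing restricted isometry theorems yield hardness theorems. For $2n\le d\le n^{O(1)}$, normalized matrices with independent sub-Gaussian entries are admissible with high probability, as are randomly subsampled Hadamard matrices (Rudelson and Vershynin, 2008). In both cases $s=n^{1-o(1)}$, so all our conclusions apply.

Theorem 3 also covers the explicit matrices of Bourgain et al. (2011), written over the reals and rounded, whose order is $n^{1/2+\varepsilon_0}$. It covers any future construction in the admissible range as well. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, none has an efficient maximum-likelihood decoder for sparse signals in Gaussian noise that is correct on all responses.

## 6. Conclusion

For overcomplete designs beyond order $\sqrt n$, the condition that guarantees FoBa's success also forces NP-hardness once weak channels are present. The dependence on weak channels in the estimation and feature selection bounds of Liu et al. cannot be improved on any such design.

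Our responses are worst-case, and we have not optimized the exponents. The objective gap in Theorem 3(i) does not match their objective bound of order $\Delta\lambda^2$. That gap and the range $s\le\sqrt n$ remain open.

# Appendix: Proofs

## A. Proofs for the Embedding Algorithm

Lemma 1 finds a dominant scale of correlations. Lemma 2 controls the sampled features, and Lemma 3 computes the effect of conditioning. Lemma 4 locates a subdivided clique on which that effect dominates the original correlations.

We use two facts. First, any $s$ or fewer columns satisfy $\sum_j\langle x_j,v\rangle^2\le L\|v\|^2$. Averaging over subsets gives, for every nonempty $W\subseteq[d]$,

$$\frac1{|W|}\sum_{j\in W}\langle x_j,v\rangle^2\le\frac{L\|v\|^2}{\min\{s,|W|\}}. \tag{3}$$

Second, for each $j$, fewer than $s$ indices $a$ can have $G_{aj}^2>L/s$. Hence

$$\sum_{a:\,G_{aj}^2>L/s}G_{aj}^2\le L. \tag{4}$$

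**Lemma 1.** *In polynomial time one can find sets $V\subseteq U\subseteq[d]$, a number $\theta>0$, an integer $D$, and $D$-element sets $N(l)\subseteq U$ for $l\in V$, such that:*

*(a) for each $l\in V$, the numbers $G_{al}$ with $a\in N(l)$ have one sign and magnitudes in $[\theta,2\theta]$;*

*(b) $\sum_{a\in U}G_{aj}^2\le mD\theta^2$ for every $j\in U$;*

*(c) $|V|\ge d/m$, $\ D\theta^2\ge d/(mn)$, $\ 1/(mn)\le\theta^2\le L/s$, and $D\ge s/m$.*

*Proof.* For $j\in U$, let $E_j$ be the sum of those $G_{aj}^2$, $a\in U$, that are at most $L/s$. Let $E=\max_{j\in U}E_j$. The matrix $G_{UU}$ has trace $|U|$ and rank at most $n$, so $\|G_{UU}\|_F^2\ge|U|^2/n$. By (4), whenever $|U|\ge(1-\varepsilon/4)d$,

$$E\ge\frac{|U|}n-L\ge\frac{\varepsilon d}{4n}\ge\frac{\varepsilon L}4. \tag{5}$$

Let $J=\lceil2\log_2n\rceil$ and start from $U=[d]$, where $E\le d$. Call $j$ heavy if $E_j\ge E/2$. While fewer than $\varepsilon d/(4J)$ indices are heavy, delete them all from $U$ and recompute. Each round at least halves $E$. After $J$ rounds we would have $|U|\ge(1-\varepsilon/4)d$ and $E\le d/n^2$, contradicting (5). So the process stops earlier, with (5) valid and at least $\varepsilon d/(4J)$ heavy indices.

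For a heavy $l$, the terms of $E_l$ below $\varepsilon/(16n)$ contribute at most $E/4$. Split the other terms by the sign of $G_{al}$ and by the dyadic interval $[\theta,2\theta)$ containing $|G_{al}|$. There are at most $J$ classes, so one contributes at least $E/(4J)$. That class has at least $D:=\lceil E/(16J\theta^2)\rceil$ elements, and we take $D$ of them as $N(l)$. One value of $\theta$ serves at least $\varepsilon d/(4J^2)$ heavy indices, which form $V$. This proves (a).

By (4) and (5), each sum in (b) is at most $E+L=O(J)D\theta^2$. Also $\varepsilon/(64n)\le\theta^2\le L/s$. Since $J^2=o(m)$, we obtain (b) and the first three claims of (c). Finally, $D\ge d/(mn\theta^2)\ge ds/(mnL)\ge s/m$. ∎

**Lemma 2.** *With probability $1-O(1/m)$:*

*(a) no $j\in[d]$ has $|G_{ja_i}|>m^{-4}$ for two indices $i$, and in particular the $a_i$ are distinct;*

*(b) every pair $e=\{i,j\}$ has $\omega_0\le w_e\le1$ and $G_{a_ia_j}^2\le m^{11}w_e/s$.*

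*Proof.* It suffices to bound the failure probability for one pair by $O(m^{-3})$.

By (4), each row of $G$ has at most $m^9$ entries of magnitude above $m^{-4}$. Given $z$ and $a_i$, at most $m^{18}$ choices of $a_j$ therefore violate (a). They have total probability at most $m^{18}/D\le m^{-3}$.

For (b), let $c(a,b)=|\{l\in V:a,b\in N(l)\}|$. Then

$$\Pr[(a_i,a_j)=(a,b)]=\frac{c(a,b)}{|V|D^2}. \tag{6}$$

Lemma 1(c) gives $|V|D^2\theta^2\ge d^2s/(m^3n)$. Summing (6) over at most $d^2$ pairs shows that $\theta^2|C_e|<m^{-6}s/n$ has probability at most $m^{-3}$. Also $\omega_0\le\theta^2\lfloor s/m^6\rfloor\le1$ by Lemma 1(c). This proves the bounds on $w_e$.

By (6) and Lemma 1(b,c),

$$\mathbb E\,\frac{G_{a_ia_j}^2}{\theta^2|C_e|}\le\frac{d\cdot mD\theta^2}{\theta^2|V|D^2}\le\frac{m^3}s.$$

Conditioning on $z$ and $a_i$, Lemma 1(b) also gives $\mathbb E\,G_{a_ia_j}^2\le m\theta^2$. By Markov's inequality, outside probability $2m^{-3}$,

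$$G_{a_ia_j}^2\le\min\{m^6\theta^2|C_e|/s,\ m^4\theta^2\}\le m^{11}w_e/s.\qquad∎$$

**Lemma 3.** *Fix in advance an $r\ge0$ with $\omega_r\le1$. Run Steps 5 and 6 with this $r$, and let $\tau=p\omega_r$. With probability $1-O(1/m)$ over the sample and the labels, the following holds for all $H\subseteq\Gamma_r$ simultaneously. The set $S=\bigcup_{e\in H}S_e$ satisfies (R1), and for all distinct $h,h'\in[m]$,*

$$\|Px_{a_h}\|\le m^{-12},\qquad|\langle Px_{a_h},Px_{a_{h'}}\rangle-\tau H_{hh'}|\le2\tau m^{-5}.$$

*Proof.* We have $s\tau\ge m^{160}$ and $\theta^2\le m/s\le\omega_r$. Every summand in Step 5 lies in $[\theta^2,4\theta^2]$. So for $e\in\Gamma_r$ the segment $V_e$ exists, its sum lies in $[\omega_r,\omega_r+4\theta^2]$, and

$$|V_e|\le\lceil\omega_r/\theta^2\rceil\le\min\{2\omega_r/\theta^2,\ s/m^6\}.$$

Thus $W=\bigcup_eV_e$ has at most $s/(2m^4)$ elements, and (R1) holds.

For a pair $e$ and $h\in[m]$, let $f_{e,h}\in\mathbb R^d$ have entries $G_{a_hl}$ for $l\in V_e$ and zero elsewhere. Let $g_{e,h}$ be its restriction to $S_e$. Put $S^*=\bigcup_eS_e$. We establish three moment bounds.

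*Size.* If $h\in e$, then $\|f_{e,h}\|^2\le8\omega_r$. If $h\notin e$, condition on $z$ and the two features indexed by $e$. This fixes $V_e$ and leaves $a_h$ uniform on $N(z)$. Lemma 1(b) then bounds the expectation of $\|f_{e,h}\|^2$ by $|V_e|m\theta^2$. In both cases,

$$\mathbb E\|f_{e,h}\|^2\le2m\omega_r,\qquad\mathbb E\|g_{e,h}\|^2\le2m\tau. \tag{7}$$

*Interaction inside $S^*$.* Condition on the sample, and write $f=f_{e,h}$ and $G'=G-I$. Since $G'$ has zero diagonal, $(G'g_{e,h})_j$ is independent of the label of $j$. Its second moment is at most

$$p^2(G'f)_j^2+p\sum_l(G'_{jl})^2f_l^2.$$

As $\|G'_{WW}\|\le L$, these bounds sum over $j\in W$ to at most $2pL^2\|f\|^2$. Each $j$ is labelled with probability at most $m^2p$. Hence

$$\mathbb E\|(G'g_{e,h})_{S^*}\|^2\le4m^5p\tau. \tag{8}$$

*Effect on a pair.* For $h\ne h'$, let $\chi=1$ if $e=\{h,h'\}\in\Gamma_r$, and $\chi=0$ otherwise. We claim that

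$$\mathbb E\big(\langle g_{e,h},g_{e,h'}\rangle-\tau\chi\big)^2\le2m^4\tau/s. \tag{9}$$

Suppose $e=\{h,h'\}$, and condition on the sample. If $e\notin\Gamma_r$, the expression vanishes. Otherwise the inner product has mean in $[\tau,\tau+4p\theta^2]$ and variance at most $16p|V_e|\theta^4$. The expectation is then at most $48\tau\theta^2\le48m\tau/s$.

Suppose $e\ne\{h,h'\}$, say $h'\notin e$. The inner product equals $\langle x_{a_{h'}},Xg_{e,h}\rangle$. Condition on everything except $a_{h'}$, which fixes $g_{e,h}$. Applying (3) to $N(z)$ bounds the second moment by $(m^2/s)L\|g_{e,h}\|^2$. Now (7) gives (9).

There are fewer than $m^3$ choices of $(e,h)$ and fewer than $m^4$ choices of $(e,h,h')$. By Markov's inequality and $s\tau\ge m^{160}$, with probability $1-O(1/m)$ all of them satisfy

$$\|g_{e,h}\|^2\le2m^5\tau,\qquad\|(G'g_{e,h})_{S^*}\|^2\le4m^9p\tau,\qquad|\langle g_{e,h},g_{e,h'}\rangle-\tau\chi|\le\tau m^{-7}.$$

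Now fix any $H\subseteq\Gamma_r$ and put $g_h=X_S^Tx_{a_h}$. The sets $S_e$ are disjoint, so summing over $e\in H$ gives

$$\|g_h\|^2\le m^7\tau,\qquad\|(G_{SS}-I)g_h\|\le m^{13/2}\sqrt{p\tau},\qquad|\langle g_h,g_{h'}\rangle-\tau H_{hh'}|\le\tau m^{-5}.$$

We have $\langle Px_{a_h},Px_{a_{h'}}\rangle=g_h^TG_{SS}^{-1}g_{h'}$ and $\|G_{SS}^{-1}\|\le m$. Therefore $\|Px_{a_h}\|^2\le m^8\tau\le m^{-24}$, and

$$|g_h^TG_{SS}^{-1}g_{h'}-\langle g_h,g_{h'}\rangle|=|g_h^TG_{SS}^{-1}(G_{SS}-I)g_{h'}|\le m^{11}\sqrt p\,\tau=\tau m^{-5}.\qquad∎$$

The next lemma is a standard use of dependent random choice.

**Lemma 4.** *In a graph on $\nu$ vertices, with $\nu$ large, one can find in polynomial time either an independent set of size at least $\nu^{1/8}$ or, as a subgraph, the subdivision of a clique on $q=\lfloor\nu^{1/8}\rfloor$ vertices.*

*Proof.* If the average degree is below $\nu^{7/8}-1$, the minimum-degree greedy algorithm finds the independent set.

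Otherwise call a pair bad if it has fewer than $q^2$ common neighbors. The common neighborhood of two independent uniform vertices has expected size at least $\nu^{3/4}/2$, by convexity. Its expected number of bad pairs is at most $\binom\nu2(q^2/\nu)^2\le\nu^{1/2}/2$. Try all choices of the two vertices, deleting one vertex from each bad pair. Some choice leaves at least $q$ vertices with no bad pair. Keep $q$ of them. Since $q+\binom q2\le q^2$, distinct midpoints can be assigned greedily. ∎

**Proof of Theorem 1.** Let $r_0=\lceil1/\varepsilon\rceil$, so that $\omega_{r_0}>1$. By a union bound, assume the conclusion of Lemma 2, and that of Lemma 3 for every $r$ with $\omega_r\le1$. Then $\Gamma_0$ is complete and $\Gamma_{r_0}$ is empty.

Start with $[m]$, which is independent in $\Gamma_{r_0}$. Given a set independent in $\Gamma_{r+1}$, apply Lemma 4 to $\Gamma_r$ on that set. Stop if it returns a subdivided clique; otherwise continue with the independent set and decrease $r$. Because $\Gamma_0$ is complete, this stops at some $r\ge0$. The clique has at least $\lfloor m^{8^{-r_0}}\rfloor\ge n^c$ vertices, for a suitable $c>0$. Since $\Gamma_r$ is nonempty, $\omega_r\le1$.

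Every pair $e=\{i,j\}$ of vertices of this subdivided clique has $w_e<\omega_{r+1}=m^{132}\tau$. Lemma 2 gives

$$G_{a_ia_j}^2\le m^{143}\tau/s\le\tau^2m^{-17}.$$

Since $\langle\tilde x_a,\tilde x_b\rangle=G_{ab}-\langle Px_a,Px_b\rangle$, Lemma 3 yields (R4) for every subgraph of the subdivided clique. It also yields (R1) and (R2), and Lemma 2(a) is (R3). These subgraphs include the subdivision of every graph on at most $n^c$ vertices.

If $s\ge n^{2/3+\varepsilon}$, take $r=0$, so $\tau=m^{-40}s/n$. Now $s^3/n^2\ge m^{300}$, and every pair has $G_{a_ia_j}^2\le m^{11}/s\le\tau^2m^{-10}$. The same argument applies to all subgraphs of the complete graph $\Gamma_0$. ∎

## B. Proofs for the Least Squares Instance

Fix a realization of $H$. By (R2), $A\cap S=\emptyset$. Put $u_a=\tilde x_a/\|\tilde x_a\|$ for $a\in A$, so that $\|u_a-x_a\|\le2m^{-12}$. Write the Gram matrix of the $u_a$ as $K=I-M$. By (R2) and (R4),

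$$M_{aa}=0,\qquad|M_{ab}-\tau H_{ab}|\le\tau m^{-4},\qquad\|M\|\le2m\tau. \tag{10}$$

Let $v_0=\sum_a(K^{-1}\mathbf 1)_au_a$. Then

$$\langle u_a,v_0\rangle=1\ \text{ for all }a\in A,\qquad\Big\|v_0-\sum_{a\in A}u_a\Big\|=O(m^{-30}). \tag{11}$$

Compute a rational $v$ with $\|v-v_0\|\le\tau/m^2$, so that $\|v\|^2\le m+1$. The response is

$$y=v+m^3\sum_{l\in S}x_l.$$

For $T$ disjoint from $S$, let $\Pi_T$ project onto $\mathrm{span}\{\tilde x_j:j\in T\}$. Since $Pv_0=0$,

$$\min_{\mathrm{supp}(\beta)\subseteq S\cup T}2Q(\beta)=\|v_0\|^2-\|\Pi_Tv_0\|^2+O(\tau/m). \tag{12}$$

**Lemma 5.** *Let $T\cap S=\emptyset$ and $|T|\le t$.*

*(a) If $T\subseteq A$ spans $e(T)$ edges of $H$, then $\|\Pi_Tv_0\|^2=|T|+2\tau e(T)+O(\tau/m)$.*

*(b) If $T\not\subseteq A$, then $\|\Pi_Tv_0\|^2\le t-1/(2m)$.*

*Proof.* For (a), equations (10) and (11) give

$$\|\Pi_Tv_0\|^2=\mathbf 1^TK_{TT}^{-1}\mathbf 1=|T|+\mathbf 1^TM_{TT}\mathbf 1+O(m^3\tau^2),$$

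and the entrywise bound in (10) finishes the claim.

For (b), let $B$ be the set of $a\in A$ with $|G_{ja}|>m^{-4}$ for some $j\in T$. By (R3), $|B|\le t$.

The Gram matrix of $(\tilde x_j)_{j\in T}$ is a Schur complement in $G_{S\cup T,S\cup T}$, so its eigenvalues are at least $\mu\ge1/m$. For $a\in A-B$ and $j\in T$ we have $|\langle u_a,\tilde x_j\rangle|=|\langle u_a,x_j\rangle|\le2m^{-4}$. Hence $\|\Pi_Tu_a\|\le2m^{-3}$. With $u=\sum_{a\in B}u_a$, equation (11) gives

$$\|\Pi_Tv_0\|\le\|\Pi_Tu\|+O(m^{-2}).$$

The vector $u-\Pi_Tu$ is a combination of the at most $s$ columns in $S\cup T\cup B$. Its coefficient on each $a\in B-T$ is $1/\|\tilde x_a\|\ge1$. Thus

$$\|\Pi_Tu\|^2=\|u\|^2-\|u-\Pi_Tu\|^2\le|B|+O(m^2\tau)-\mu|B-T|.$$

Either $|B|\le t-1$ or $B-T\ne\emptyset$, since otherwise $T=B\subseteq A$. In both cases $\|\Pi_Tv_0\|^2\le t-1/m+O(m^{-3/2})$. ∎

**Proof of Theorem 2.** By (R1), $\bar k+1\le s/m^4$. The right side of (2) is therefore at most $16s/m$, so (2) holds. Also $\|y\|\le\|v\|+m^3\sqrt{L|S|}\le n$.

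The feasible vector $\beta^0=m^3\mathbf 1_S$ has $Q(\beta^0)\le(m+1)/2$. Thus any $\beta$ as in (a) has $Q(\beta)\le m$ and $\|X(\beta-\beta^0)\|\le3\sqrt m$. As $2\bar k\le s$, this implies $\|\beta-\beta^0\|\le3m$. Hence $\beta_l\ge m^3/2$ for all $l\in S$, and the support of $\beta$ is $S\cup T$ with $|T|\le t$.

By (12) and Lemma 5, if $T$ is not a densest $t$-subset of $A$, then $Q(\beta)-Q(\bar\beta)\ge\tau-O(\tau/m)>\tau/2$. This proves (a).

Let $\bar\beta$ be optimal, with support $S\cup T$. The normal equations give

$$\big(\bar\beta_a\|\tilde x_a\|\big)_{a\in T}=K_{TT}^{-1}\big(\langle u_a,v\rangle\big)_{a\in T}.$$

This vector is within $O(m^{-30})$ of $\mathbf 1$ in Euclidean norm. Therefore $\bar\beta_a=1+O(m^{-24})$ on $T$, and

$$\Big\|y-X\bar\beta-\sum_{a\in A-T}x_a\Big\|=O(m^{-11}).$$

By (R3), every coordinate of the gradient has magnitude at most $1+O(m^{-3})$. Those in the nonempty set $A-T$ have magnitude at least $1-O(m^{-3})$. So $\lambda=1+O(m^{-3})$, and the instance is regular. The threshold $10\lambda/\mu^2$ lies in $[9,11m^2]$, which separates the coefficients on $T$ from those on $S$. This proves (b). ∎

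## C. Proofs of the Lower Bounds

We use two published results.

- For every $\xi>0$, approximating the maximum clique of a $\nu$-vertex graph within a factor $\nu^{1-\xi}$ is NP-hard (Zuckerman, 2007).
- An $f(q)\nu^{o(q)}$-time algorithm for $q$-Clique yields a subexponential-time algorithm for 3-SAT (Chen et al., 2006). The reduction also applies to bounded-error algorithms.

The next lemma is the classical reduction from Clique to densest subgraph in bipartite graphs (see Corneil and Perl, 1984).

**Lemma 6.** *Suppose $H_0$ has a $q$-clique, where $q\ge4$, and let $t=q+\binom q2$. The densest $t$-subsets of the subdivision of $H_0$ are exactly the subdivided $q$-cliques.*

*Proof.* A $t$-set with $b$ original vertices spans at most $(t-b)+\min\{t-b,\binom b2\}$ edges. If $b>q$, this is less than $2\binom q2$. If $b<q$, it is at most $t+b(b-3)/2<t+q(q-3)/2=2\binom q2$. If $b=q$, the value $2\binom q2$ is attained exactly when all chosen midpoints have both endpoints in the set. ∎

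**Proof of Theorem 3.** Let $H_0$ have $\nu\le n^c$ vertices, one of which we may assume is isolated. Realize its subdivision on $A$ by Theorem 1. For each $q\ge4$ with $t=q+\binom q2<|A|$, query the regular instance from Theorem 2. The isolated vertex guarantees $t<|A|$ whenever a $q$-clique exists. We return the largest clique obtained from any query, or a single vertex if none is obtained. It suffices to analyze the query in which $q$ is the clique number.

*Task (i).* Since $Q(\bar\beta)\le m$, the allowed objective error is at most $m^{-99}s/n\le\tau/2$. By Theorem 2 and Lemma 6, the answer reveals a maximum clique whenever $q\ge4$.

*Task (iii).* If $q<4/\eta$, a single vertex is already a constant-factor approximation, so assume $q\ge4/\eta$.

The set $F\cap A$ has at most $2q^2/\eta$ elements. It contains at least $\eta t$ elements of a subdivided $q$-clique, and hence at least $\eta t-q\ge\eta q^2/4$ of its midpoints. Mark the edges of $H_0$ whose midpoints lie in $F$. Let $Y$ be the set of vertices meeting at least $\eta q/4$ marked edges. Then $|Y|\le16q/\eta^2$.

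The marked degrees within the clique sum to at least $\eta q^2/2$. Vertices outside $Y$ contribute at most $\eta q^2/4$, and each other vertex contributes at most $q$. So $Y$ contains at least $\eta q/4$ clique vertices.

We now use subgraph removal, as in Boppana and Halldórsson (1992). Let $h=\lceil128/\eta^3\rceil$, a constant. Delete independent $h$-sets from $Y$ until none remains. There are at most $\eta q/8$ deletions, and each removes at most one clique vertex. At least $\eta q/8$ vertices survive.

The Erdős–Szekeres bound $R(h,b)\le\binom{h+b-2}{h-1}\le b^{h-1}$ has a constructive proof, which recurses on the neighbors or the non-neighbors of a vertex. It finds among the survivors a clique of size at least $\lfloor(\eta q/8)^{1/h}\rfloor$ in polynomial time. We have approximated the maximum clique within $O(\nu^{1-1/h})$, which is NP-hard.

*Task (ii).* Given $\beta$, put $F=\{j:|\beta_j|\ge\eta/8\}$. Then $|F-\bar F|\le128\Delta/\eta^2$. By regularity, each $j\in\bar F-F$ contributes at least

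$$(1-1/m-\eta/8)^2\ge(1-\eta/2)\lambda^2$$

to the squared error. Hence $|\bar F-F|\le\frac{1-\eta}{1-\eta/2}\Delta\le(1-\eta/2)\Delta$. This solves task (iii) with parameter $\eta^2/128$. ∎

**Proof of Corollary 1.** Given a $q$-Clique instance on $\nu$ vertices with $q\ge4$, add an isolated vertex. Generate a member of the family with $n^c\ge\nu+1$ and $d\le\nu^{O(1)}$. Realize the subdivision of the graph and take $t=q+\binom q2$. If $t\ge|A|$, there is no $q$-clique. Otherwise, by Theorem 2 and Lemma 6, one exact solution with $\Delta=t$ decides the instance. Time $f(\Delta)d^{o(\sqrt\Delta)}$ would thus give time $f'(q)\nu^{o(q)}$ for $q$-Clique, with $f'$ computable.

When $s\ge n^{2/3+\varepsilon}$, realize the graph itself and take $t=q$. A densest $q$-subset is a clique whenever a $q$-clique exists. Now $\Delta=q$, so time $f(\Delta)d^{o(\Delta)}$ gives the same contradiction. ∎
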